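# On Minimizing the Cost of Symmetric Bi-Clustering: A Linear Time Randomized Scheme for a Fixed Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Wulff gave an approximation scheme for the agreement of a monochromatic bi-clustering, with an error proportional to the size of the matrix. We approximate the *cost* within a factor $1+\epsilon$, even when the rows and columns must receive the same partition. For an $n\times n$ matrix and $k$ clusters, our randomized algorithm runs in time

$$O(n^2)+2^{O(k\log^2k/\epsilon^2)},$$

however many categorical values the matrix contains. All entries must be present, and the diagonal counts towards the cost. The block labels may be free or prescribed, and lower and upper bounds on the cluster sizes are met exactly. The same guarantee holds for the non-symmetric problem, in almost linear time for fixed $\epsilon$ and fixed numbers of clusters. For prescribed labels, a known lower bound shows that the exponent's dependence on $k$ is optimal up to polylogarithmic factors, assuming the randomized Exponential Time Hypothesis.

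# Chapter 1. Introduction

## 1.1 Background

A bi-clustering groups the rows and the columns of a data matrix so that the resulting blocks are nearly constant. Its study as an optimization problem goes back to Hartigan [14]. For categorical data, Wulff [18] proposed the *monochromatic cost*, the fraction of entries that differ from the most frequent value of their block. She proved NP-hardness and gave a scheme with additive error $\epsilon$ for fixed numbers of clusters [18, Theorems 3.1.1 and 3.1.5]. See also Wulff, Urner and Ben-David [19].

Constant factor approximations of the cost are obtained by clustering the rows and the columns separately [16, 3]. The closest earlier work is the scheme of Fomin, Golovach, Lokshtanov, Panolan and Saurabh [9], together with the independent work of Ban et al. [5]. It gives a factor $1+\epsilon$ for binary matrices when the row and column partitions are chosen independently and have no size constraints. For $k\times k$ bi-clustering, the time bound in [9] is the size of the matrix multiplied by an exponential whose exponent includes the term $k^4\epsilon^{-2}\log(1/\epsilon)$.

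## 1.2 Symmetric Monochromatic Bi-clustering

In the *symmetric* problem, also posed in [18], one set indexes both the rows and the columns, and a single partition of that set is sought.

### 1.2.1 Motivation

The gene and drug interaction networks that motivate [18] are of this kind. If such a network is close to a block structure, an additive error can be much larger than the optimum, so a relative guarantee is needed.

The schemes of [9, 5] rely on the fact that, once the columns are clustered, each row can choose its best cluster by itself. This fails in the symmetric problem. Take the zero matrix and two clusters, with only the block $(2,2)$ labeled $1$. Placing everything in cluster 1 costs nothing. Against this column partition, cluster 2 is also a best choice for every row. Yet if all elements choose it, every entry is wrong.

### 1.2.2 Correlation Clustering Relation

Prescribing the identity matrix as the block labels gives correlation clustering with $k$ clusters. For this label matrix, Giotis and Guruswami [12] gave a scheme for the cost. Karpinski and Schudy [15] improved its time to $n^22^{O(k^6/\epsilon^2)}$. They use a rigidity property: an element cannot fit both its own cluster and another one well. The example above shows that general label matrices lack this property.

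### 1.2.3 The Contribution of This Research

Theorem 3.1.1 gives a $(1+\epsilon)$-approximation for both versions of the problem, with any label matrix or with free labels, and with any bounds on the cluster sizes. We know of no earlier published scheme for the cost of the general symmetric problem.

In the non-symmetric $k\times k$ case, the exponent drops from at least $k^4\epsilon^{-2}\log(1/\epsilon)$ to $O(k\epsilon^{-2}\log^2k)$. For square matrices the exponential term is added to the input size instead of multiplying it. The exponential dependence on the number of matrix values in [18] also disappears.

The main step replaces best responses by a zero-sum game, in which slightly inflated cost estimates absorb their own sampling error. The idea of linearizing a quadratic objective by sampling is due to Arora, Karger and Karpinski [4]. Sampling each optimal cluster to obtain relative error comes from [9, 5]. Simulating such samples from a coarse solution follows Bhattacharya, Jaiswal and Kumar [6]. Other tools are credited where they are used.

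## 1.3 Preliminaries

We write $[\cdot]$ for an indicator, and $\operatorname{dist}$ for the number of positions in which two matrices differ.

**Definition 1.3.1.** An *instance* consists of a set $V$ of $N\ge2$ elements, a matrix $M$ on $V\times V$, a number $k\ge2$, and integer lower and upper bounds on the size of each cluster. The matrix need not equal its transpose. An *assignment* $\tau:V\to\{1,\dots,k\}$ is *feasible* if it meets the bounds. We assume that a feasible assignment exists.

**Definition 1.3.2.** For a $k\times k$ *label matrix* $L$, let $L_{\tau,\tau'}$ have entries $L(\tau(v),\tau'(u))$, and put

$$B(\tau,\tau')=\operatorname{dist}(M,L_{\tau,\tau'}).$$

The *cost* of $(\tau,L)$ is $B(\tau,\tau)$. Its minimum over feasible $\tau$, and also over $L$ if $L$ is not prescribed, is denoted $\mathrm{OPT}$.

With free labels this is the monochromatic cost of [18], without the normalization.

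A non-symmetric instance with rows $R$ and columns $C$ is put in this form as follows. Take $V=R\sqcup C$, and let $k$ be the total number of clusters. Pad $M$, and $L$ if it is prescribed, with zeros. Give each element a *list* of allowed clusters: the row clusters for a row, and the column clusters for a column. Assignments must respect the lists. The optimum is unchanged. The padding is never stored, and $|M|$ denotes the number of original entries. In the symmetric problem all lists are initially full.

**Definition 1.3.3.** A *fractional assignment* $x$ gives each $v$ a probability vector $(x_{vi})_i$ supported on its list. The *mass* of cluster $h$ is $\sum_vx_{vh}$. Let $X_0$ be the set of fractional assignments, and let $X\subseteq X_0$ consist of those whose masses meet the size bounds. We identify assignments with integral points and extend $B$ bilinearly:

$$B(y,x)=\sum_{v,u,i,h}y_{vi}x_{uh}[M(v,u)\ne L(i,h)].$$

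We work on a word RAM, with matrix values coded as integers between $0$ and $|M|$. Throughout, $\mathrm{poly}$ denotes a fixed polynomial in $k$, $1/\epsilon$ and $\log N$.

# Chapter 2. Hardness result

We first record what dependence on $k$ can be hoped for.

**Theorem 2.1** (Ailon, Bhattacharya and Jaiswal [2, Theorem 4]). *Under the Exponential Time Hypothesis, there is a constant $\epsilon_0>0$ such that $(1+\epsilon_0)$-approximating the minimum number of disagreements in correlation clustering with $k$ clusters requires time $2^{\Omega(k/\operatorname{polylog}k)}$.*

For randomized algorithms one assumes the randomized form of the hypothesis. Let $M$ be the 0/1 similarity matrix with ones on its diagonal, and let $L$ be the identity. The cost of an assignment is then twice its number of disagreements. So the lower bound applies to our problem with prescribed labels.

# Chapter 3. Approximation Algorithm

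## 3.1 Approximation Algorithm for the Monochromatic Cost

**Theorem 3.1.1.** *There is a randomized algorithm which, given an instance and $0<\epsilon<1$, returns with probability at least $2/3$ a feasible solution of cost at most $(1+\epsilon)\mathrm{OPT}$. The labels may be free or prescribed.*

1. *For the symmetric problem on an $n\times n$ matrix with $k$ clusters, its running time is*
$$O(n^2)+2^{O(k\log^2k/\epsilon^2)}.$$
2. *For the non-symmetric problem on an $m\times n$ matrix, with $k$ row and column clusters in total, its running time for any fixed $\beta>0$ is*
$$O(mn)+2^{O(k\log^2k/\epsilon^2)}(m+n)^{1+\beta}.$$

*The hidden constants are absolute, except for a dependence on $\beta$ in part 2.*

In particular, if the optimal agreement is $a$, the output has agreement at least $a-\epsilon(1-a)$. This strengthens the guarantee of [18].

We may assume that $1/\epsilon$ is an integer and at least $4$. It suffices to prove the ratio $1+O(\epsilon)$.

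### 3.1.1 Further Notation

A *coarse model* is a partition of $V$ into $K\le4k^2$ nonempty *classes*, together with a matrix $A$ that is constant on each product of two classes. Elements of one class must have the same initial list.

Let $E$ be the set of positions where $M\ne A$, and let $D=|E|$. Let $e_v$ be the number of positions of $E$ in row $v$ plus the number in column $v$. Thus $\sum_ve_v=2D$.

A *token* is an element or a class. The distribution $\mu$ on tokens returns a uniform class with probability $1/2$. Otherwise it returns an element $u$ with probability $e_u/(2D)$. If $D=0$, it always returns a uniform class. Note that $A(v,\omega)$ is defined for either kind of token $\omega$.

Given size guesses $\tilde n_1,\dots,\tilde n_k$, put

$$p_{u,h}=\min\{1,k\tilde n_he_u/D\},\qquad t=\lceil12\epsilon^{-2}(2+\ln k)\rceil,$$

with $p_{u,h}=0$ if $D=0$. For a value $a$ and a class $\omega$, let $f_h(\omega;v,a)=[A(v,\omega)\ne a]$. For an element $u$ with $p_{u,h}>0$, let

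$$f_h(u;v,a)=[A(v,u)\ne a]+\frac{[M(v,u)\ne a]-[A(v,u)\ne a]}{p_{u,h}}.$$

Given tokens $\omega_{h,1},\dots,\omega_{h,t}$ for each $h$ with $\tilde n_h>0$, the estimated cost of placing row $v$ in cluster $i$ is

$$\hat c(v,i)=\sum_{h:\tilde n_h>0}\frac{\tilde n_h}{t}\sum_{s=1}^tf_h(\omega_{h,s};v,L(i,h)).\tag{1}$$

### 3.1.2 Algorithm Overview

**Algorithm 1.**

1. Compute a coarse model (Lemma 3.1.2).
2. Perform $T=2^{O(k\log^2k/\epsilon^2)}(\log N)^k$ independent trials, each starting from the initial lists.
   - (a) Draw each $\tilde n_h$ uniformly from $\{0\}\cup\{\lfloor(1+\epsilon)^j\rfloor:0\le j\le\lceil\log_{1+\epsilon}N\rceil\}$.
   - (b) If $D\le k^2/\epsilon^2$, shrink the lists (Lemma 3.1.3).
   - (c) If the labels are free, draw $L$ (Lemma 3.1.4).
   - (d) Draw the tokens $\omega_{h,s}$ independently from $\mu$, and compute $\hat c$.
   - (e) Build a low rank substitute $\tilde B$ for $B$ (Lemma 3.1.6).
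   - (f) Abandon the trial if $X$ is empty. Otherwise find $x\in X$ minimizing $\max_{y\in X_0}G(y,x)$ (Lemma 3.1.7), where
   $$G(y,x)=\tilde B(y,x)+\gamma\langle\hat c,x-y\rangle,\qquad\gamma=\frac{1+\epsilon}{1-2\epsilon}.$$
   - (g) Round $x$ to a feasible assignment (Lemma 3.1.8).
3. Estimate the cost of each result by sampling $E$, and return the result with the least estimate.

Two observations explain step (f). The maximizer can always play $y=x$, so the value of the game is at least $\tilde B(x,x)$. On the other hand, suppose that $\hat c$ estimates the row costs against an optimal assignment $\sigma$. Then no deviation from $\sigma$ gains the maximizer much, because he pays slightly more than its estimated gain. So the value is at most about $\mathrm{OPT}$.

Only step 1 needs to read the whole matrix.

### 3.1.3 Algorithm analysis

We begin with the coarse model, which clusters rows and columns separately as in [16, 3]. We use Wei's theorem [17, Corollary 1]: for $N$ points in $\mathbb R^b$, choosing $2k$ centers by $k$-means++ sampling takes time $O(Nkb)$, and its expected cost is at most $21$ times the optimal $k$-means cost.

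**Lemma 3.1.2.** *In time $O(|M|+Nk^3)$ one can compute a coarse model that satisfies $D=O(\mathrm{OPT})$ with probability at least $0.94$.*

*Proof.* Work with the unpadded matrix. Encode row $v$ by the vector $\xi_v$ with coordinates $[M(v,u)=a]$, indexed by pairs $(u,a)$. Encode the rows of an optimal block matrix in the same way, as $\zeta_v$. There are at most $k$ distinct vectors $\zeta_v$, and $\|\xi-\zeta\|^2=2\,\mathrm{OPT}$.

Let $\Theta$ send each coordinate, with a random sign, to a random one of $b=400k^2$ buckets [7]. Making these choices column by column, only for values that occur, computes all $\Theta\xi_v$ in time $O(|M|+Nb)$.

For a fixed $z$, the variable $\|\Theta z\|^2$ has mean $\|z\|^2$ and variance at most $2\|z\|^4/b$. By the inequalities of Chebyshev and Markov, each of the following holds with probability at least $0.99$:

- no squared distance between the $\zeta_v$ shrinks by a factor of more than $2$;
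- $\|\Theta\xi-\Theta\zeta\|^2=O(\mathrm{OPT})$.

Apply Wei's theorem to the points $\Theta\xi_v$, and partition the rows by nearest center. Summing over the parts $S$, define

$$J(z)^2=\sum_S\frac1{2|S|}\sum_{v,v'\in S}\|z_v-z_{v'}\|^2.$$

This is the sum of squared distances to the means of the parts. So $J$ is a seminorm, and $J(z)\le\|z\|$. Except with further probability $0.01$, we have $J(\Theta\xi)^2=O(\mathrm{OPT})$. Then

$$J(\xi)\le\|\xi-\zeta\|+\sqrt2J(\Theta\zeta)\le\|\xi-\zeta\|+\sqrt2\big(J(\Theta\xi)+\|\Theta\xi-\Theta\zeta\|\big)=O(\sqrt{\mathrm{OPT}}).$$

Partition the columns in the same way. Suppose each resulting block is labeled by its entry at a uniform position $(v',u')$. We have

$$[M(v,u)\ne M(v',u')]\le[M(v,u)\ne M(v',u)]+[M(v',u)\ne M(v',u')].$$

So the expected number of errors is at most $J(\xi)^2$ plus the corresponding column quantity, which is $O(\mathrm{OPT})$.

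As classes take the common refinement of the two partitions, or their disjoint union in the non-symmetric case. Let $A$ take the most frequent value on each block. Neither step increases the number of errors, and counting takes time $O(|M|)$. ∎

From now on, fix a coarse model with $D=O(\mathrm{OPT})$. The next lemma prevents an additive rounding loss when $D$ is very small.

**Lemma 3.1.3.** *Suppose $D\le k^2/\epsilon^2$. There are an optimal assignment $\sigma$ and a random shrinking of the lists such that, with probability at least $2^{-O(k\log k/\epsilon^2)}$, the following hold: $\sigma$ respects the new lists, and every $x\in X_0$ is integral on each cluster of mass less than $1/\epsilon$.*

*Proof.* Let $W$ contain all elements with $e_v>0$. From each class add $k/\epsilon$ elements with $e_v=0$, or all of them if there are fewer. Then $|W|\le2D+Kk/\epsilon$.

Take an optimal assignment, and select $1/\epsilon$ elements from each cluster, or the whole cluster if it is smaller. Permuting elements with $e_v=0$ within their classes preserves $M$ and the lists. We may therefore choose the optimal assignment $\sigma$ so that all the selected elements lie in $W$.

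For each $h$, the algorithm makes $1/\epsilon$ uniform draws from $W\cup\{\bot\}$, and lets $S_h$ be the set of elements drawn. It removes every cluster other than $h$ from the lists of $S_h$. If $|S_h|<1/\epsilon$, it also removes $h$ from all other lists. Hence each cluster either has mass at least $1/\epsilon$ or is fixed integrally.

The sets $S_h$ equal the selected sets with probability at least $(|W|+1)^{-k/\epsilon}$. In that event $\sigma$ respects the new lists. ∎

Fix an optimal solution $(\sigma,L^*)$, chosen as in this lemma when it applies. Let $V_h=\sigma^{-1}(h)$ and $n_h=|V_h|$. Fix size guesses with

$$n_h\le\tilde n_h\le(1+\epsilon)n_h.$$

Step (a) produces them with probability at least $\Omega(\epsilon/\log N)^k$, and we condition on this event.

Write $p_u=p_{u,\sigma(u)}$. Call $u$ *light* if $p_u<\epsilon$, and *heavy* otherwise. The definitions give

$$\sum_{u\text{ light}}e_u\le\epsilon D,\qquad\frac{p_u}{n_{\sigma(u)}}\le8k\,\mu(u),\qquad1\le8k^2\mu(\omega)\ \text{ for every class }\omega.\tag{2}$$

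We will analyze *ideal* experiments, which draw independent tokens from laws $\nu$ satisfying $\nu\le8k^2\mu$ pointwise. Comparing the product measures gives the following rule.

> **Transfer rule.** If an event on $r$ ideal tokens has probability at least $1/2$, then it has probability at least $\frac12(8k^2)^{-r}$ when the tokens are drawn from $\mu$.

**Lemma 3.1.4.** *With free labels, one can draw $L$ in time $\mathrm{poly}$ so that, with probability at least $2^{-O(k\log k/\epsilon^2)}$,*

$$B(\sigma,\sigma)\le(1+O(\epsilon))\mathrm{OPT}.\tag{3}$$

*Proof. Case $\epsilon<1/k$.* Draw the entries of $L$ independently. With probability $1/2$, use the value of $A$ on a uniform pair of classes. Otherwise use the value of $M$ at a uniform position of $E$. If $D=0$, always use the first option.

If $L^*(i,h)$ occurs in $A$, or occurs more than $\epsilon D/k^2$ times in $M$, it is drawn with probability at least $\min\{1/(2K^2),\epsilon/(2k^2)\}$. Otherwise, replacing it by any value adds at most $\epsilon D/k^2$ errors. So (3) has probability at least $2^{-O(k^2\log(k/\epsilon))}$. In this case $k^2\log(k/\epsilon)\le(2k/\epsilon)\log(1/\epsilon)=O(k/\epsilon^2)$.

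*Case $\epsilon\ge1/k$.* For each $h$ with $\tilde n_h>0$, draw $1/\epsilon^2$ row tokens and $1/\epsilon^2$ column tokens from $\mu$. The value of a pair of tokens is read from $M$ if both are elements, and from $A$ otherwise. Pair the $s$-th row token of $i$ with the $s$-th column token of $h$. Let $L(i,h)$ be a most frequent value among these pairs. Fill the remaining entries of $L$ arbitrarily.

An ideal token for $h$ is obtained by drawing $u$ uniformly from $V_h$, and returning $u$ if it is heavy and its class otherwise. For heavy $u$ we have $1/n_h\le kp_u/n_h$, so (2) allows the transfer rule. The values seen in a block are independent uniform entries of that block of $M'$, where $M'$ is $M$ with its light rows and columns replaced by those of $A$. By (2), $\operatorname{dist}(M,M')\le\epsilon D$.

Fix a block of $M'$. Let $w$ be its vector of value frequencies, let $1-\phi$ be the largest frequency, and let $\hat w$ be the empirical frequencies. Let $Z$ be the excess error fraction of the chosen label. Then $0\le Z\le\sqrt2\|\hat w-w\|$, so

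$$\mathbb EZ^2\le2\epsilon^2(1-\|w\|^2)\le4\epsilon^2\phi.$$

If $\phi\ge1/4$, this gives $\mathbb EZ\le4\epsilon\phi$. If $\phi<1/4$, then $Z$ is either zero or at least $1/2$, so again $\mathbb EZ\le2\mathbb EZ^2\le4\epsilon\phi$.

Sum over the blocks and apply Markov's inequality to the total excess. With probability at least $1/2$,

$$B(\sigma,\sigma)\le(1+8\epsilon)(\mathrm{OPT}+\epsilon D)+\epsilon D.$$

The transfer rule, with $r\le2k/\epsilon^2$, completes the proof. ∎

With prescribed labels, (3) holds trivially. We next show that $\hat c$ estimates differences of row costs well.

**Lemma 3.1.5.** *Fix $L$ satisfying (3). With probability at least $2^{-O(k\log^2k/\epsilon^2)}$, every $y\in X_0$ satisfies*

$$\langle\hat c,y-\sigma\rangle\ge(1-2\epsilon)B(y,\sigma)-B(\sigma,\sigma)-O(\epsilon)\mathrm{OPT}.\tag{4}$$

*Proof.* An ideal token for $h$ is now obtained by drawing $u$ uniformly from $V_h$. If $u$ is heavy, it is *revealed* with probability $p_u$. The token is $u$ if it is revealed, and its class otherwise. By (2), the transfer rule applies with $r\le kt$. So it suffices to prove (4) with probability $1/2$ for ideal tokens.

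Let $c(v,i)=\sum_u[M(v,u)\ne L(i,\sigma(u))]$, so that $B(y,\sigma)=\langle c,y\rangle$. Let $b_v$ count the light $u$ with $(v,u)\in E$, and put

$$q_v=\sum_u[A(v,u)\ne L(\sigma(v),\sigma(u))]+\sum_{u\text{ heavy}:\,(v,u)\in E}\frac1{p_u}.$$

For heavy $u$ we have $e_u/p_u\le e_u+D/(k\tilde n_{\sigma(u)})$. Hence

$$\sum_vb_v\le\epsilon D,\qquad\sum_vq_v\le B(\sigma,\sigma)+4D=O(\mathrm{OPT}).\tag{5}$$

Fix $v$ and $i$. Write

$$j=\sigma(v),\qquad H=\{h:n_h>0,\ L(i,h)\ne L(j,h)\},\qquad d=d_{vi}=\sum_{h\in H}n_h.$$

Let $\Delta=c(v,i)-c(v,j)$ and $\hat\Delta=\hat c(v,i)-\hat c(v,j)$, and let $Z_{vi}=\hat\Delta-\mathbb E\hat\Delta$. All three vanish if $d=0$, so assume $d>0$.

*The mean.* In expectation, (1) weights each column in $V_h$ by $\tilde n_h/n_h$, and reads the light columns from $A$ instead of $M$. Therefore

$$|\mathbb E\hat\Delta-\Delta|\le\epsilon d+2b_v.$$

*The variance.* A token of $h\in H$, arising from $u$, contributes $(\tilde n_h/t)(\psi_1+\psi_2)$ to $\hat\Delta$. Here

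$$\psi_1=[A(v,u)\ne L(i,h)]-[A(v,u)\ne L(j,h)],$$

which equals $1$ whenever $A(v,u)=L(j,h)$. The correction $\psi_2$ is zero unless $u$ is revealed and $(v,u)\in E$, in which case $|\psi_2|\le2/p_u\le2/\epsilon$. Using

$$\operatorname{Var}(\psi_1+\psi_2)\le2\mathbb E(\psi_1-1)^2+2\mathbb E\psi_2^2$$

and $\tilde n_h\le2n_h\le2d$, we obtain $\operatorname{Var}Z_{vi}\le32dq_v/t$. Each centered contribution has absolute value at most $12d/(\epsilon t)$.

*The tail.* Put $\lambda=\epsilon t/(12d)$ and $\rho=3\lambda\epsilon q_v$. Since $e^z\le1+z+z^2$ for $|z|\le1$, independence gives $\mathbb E\cosh(\lambda Z_{vi})\le e^\rho$.

For $w\ge2$ we have $(|z|-w)_+\le2e^{-w}(\cosh z-1)$. Taking $z=\lambda Z_{vi}$ and $w=\epsilon^2t/12+\rho$ yields

$$\mathbb E\big(|Z_{vi}|-\epsilon d-3\epsilon q_v\big)_+\le\frac2\lambda e^{-\epsilon^2t/12}(1-e^{-\rho})\le6\epsilon q_ve^{-\epsilon^2t/12}\le\frac{\epsilon q_v}k.$$

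Let $\eta_v$ be the sum of these positive parts over $i$. With probability at least $1/2$, $\sum_v\eta_v\le2\epsilon\sum_vq_v$. For all $v$ and $i$,

$$\hat\Delta\ge\Delta-2\epsilon d_{vi}-3\epsilon q_v-\eta_v-2b_v.$$

Finally, the triangle inequality gives $d_{vi}\le c(v,i)+c(v,\sigma(v))$. Multiply the last display by $y_{vi}$, sum, and use (5) to obtain (4). ∎

To solve the game quickly we pass to a low rank objective, in the spirit of Frieze and Kannan [10]. The construction is a regularized form of the row and column sampling of Drineas and Kannan [8]. We apply it to $M-A$, which keeps the error relative.

**Lemma 3.1.6.** *After $O(|M|)$ preprocessing, one can compute in time $N\cdot\mathrm{poly}$ a form $\tilde B(y,x)=(\Phi y)^\top Q(\Phi x)$, where $\Phi$ has $\mathrm{poly}$ rows with entries in $\{0,\pm1\}$ and $Q$ is rational of encoding length $\mathrm{poly}$. With probability at least $1/2$,*

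$$|\tilde B(y,x)-B(y,x)|\le\epsilon\big(B(y,x)+D\big)\quad\text{for all }x,y\in X_0.\tag{6}$$

*Proof.* First let $F$ be a matrix with $f>0$ nonzero entries, each $\pm1$. Let $\kappa_u$ and $\kappa'_v$ be the fractions of them in column $u$ and in row $v$. Form a matrix $C$ from $s$ independent columns of $F$, choosing column $u$ with probability $\kappa_u$ and dividing it by $\sqrt{s\kappa_u}$. Then $\|C\|_F^2=f$.

Let $U$ be the average of $s$ independent terms $C_{v,*}^\top F_{v,*}/\kappa'_v$, where $v$ is drawn from $\kappa'$. These estimates of $FF^\top$ and $C^\top F$ are unbiased, and their second moments give

$$\mathbb E\|CC^\top-FF^\top\|_F^2\le f^2/s,\qquad\mathbb E\|U-C^\top F\|_F^2\le f^2/s.$$

Let $\delta=\epsilon/(2(k+K))$ and $\lambda=\delta^2f/4$. Except with probability $32/(s\delta^4)$, both errors have norm at most $\lambda$. Put $\tilde F=C(C^\top C+\lambda I)^{-1}U$. Then

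$$F-\tilde F=\lambda(CC^\top+\lambda I)^{-1}F+C(C^\top C+\lambda I)^{-1}(C^\top F-U).$$

The first term has operator norm at most $\sqrt\lambda$, because $FF^\top\preceq CC^\top+\lambda I$. The second has operator norm at most $\lambda/(2\sqrt\lambda)$. Thus

$$\|F-\tilde F\|_{\rm op}\le\delta\|F\|_F.$$

The square roots cancel in $\tilde F$. It is the product of the unscaled sampled columns, a rational $s\times s$ matrix, and the sampled rows.

For a matrix $Y$ and a value $a$, let $Y^a$ be the indicator matrix of that value. Put $F^a=M^a-A^a$. The preprocessing lists the nonzero positions of all the $F^a$, of which there are $2D$ in total. For $Y=L_{\tau,\tau'}$,

$$B(\tau,\tau')=\operatorname{dist}(A,Y)+D-\sum_a\langle F^a,Y^a-A^a\rangle.$$

Only the at most $k^2+K^2$ values occurring in $L$ or $A$ contribute. Define $\tilde B$ by replacing each of their nonzero matrices $F^a$ by $\tilde F^a$, with $s=\lceil64(k^2+K^2)/\delta^4\rceil$. With probability at least $1/2$, all these approximations succeed.

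Each $Y^a-A^a$ has rank at most $k+K$. So the error is at most

$$\delta\sqrt{k+K}\sum_a\|F^a\|_F\|Y^a-A^a\|_F\le2\delta\sqrt{k+K}\sqrt{D\operatorname{dist}(A,Y)}\le\epsilon(B(\tau,\tau')+D).$$

Averaging over independent random assignments with marginals $y$ and $x$ gives (6).

Let $\Phi x$ record the inner products of each vector $x_{*,h}$ with the class indicators and with all the sampled rows and columns. Every term of $\tilde B$ is bilinear in these quantities. This includes the constant terms, since the total mass is always $N$. The coefficients are computed in time $N\cdot\mathrm{poly}$. ∎

For the next lemma we use the equivalence of optimization and separation [13, Theorem 6.4.9]. For a rational polyhedron with a known bound on the encoding length of each defining inequality, either problem can be solved exactly in oracle-polynomial time from an oracle for the other. For a polytope, a bound on the encoding length of its vertices suffices [13, Lemma 6.2.4].

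**Lemma 3.1.7.** *Step (f) takes time $N\cdot\mathrm{poly}$. If $\sigma\in X$ and (3), (4) and (6) hold, its output satisfies $B(x,x)\le(1+O(\epsilon))\mathrm{OPT}$.*

*Proof.* By (4) and (6), every $y\in X_0$ satisfies

$$G(y,\sigma)\le\big(1+\epsilon-\gamma(1-2\epsilon)\big)B(y,\sigma)+\gamma B(\sigma,\sigma)+O(\epsilon)\mathrm{OPT}.$$

The first coefficient is zero, and $\gamma\le1+6\epsilon$. Therefore

$$(1-\epsilon)B(x,x)-\epsilon D\le G(x,x)\le\max_yG(y,x)\le\max_yG(y,\sigma)\le(1+O(\epsilon))\mathrm{OPT}.$$

For the running time, append the row $\hat c$ to $\Phi$. Its entries have a common denominator of $\mathrm{poly}$ bits. Now $G(y,x)=(\Phi y)^\top Q'(\Phi x)$ for a known matrix $Q'$.

Assume no list is empty. The polytope $\mathcal P=\Phi X_0$ lies in dimension $\mathrm{poly}$, and its vertices have encoding length $\mathrm{poly}$. A linear function is maximized over $\mathcal P$ in time $N\cdot\mathrm{poly}$, by choosing a cluster for each element separately. Hence we can also separate over $\mathcal P$ in such time.

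Minimize a scalar $z$ subject to the following constraints:

- $q\in\mathcal P$;
- the size bounds, which are linear in $q$;
- $z\ge p^\top Q'q$ for every vertex $p$ of $\mathcal P$.

The last family is separated by one optimization over $\mathcal P$. So in time $N\cdot\mathrm{poly}$ we either detect infeasibility or obtain an optimal $q^*$.

To recover $x$, run the separation algorithm for $\mathcal P$ on $q^*$, and record the assignments that its optimization oracle returns. All the oracle's answers remain valid for the convex hull of their images, which has the same bound on vertex encoding length. Since the algorithm accepts $q^*$, that hull contains $q^*$. A linear program of size $\mathrm{poly}$ expresses $q^*$ as a convex combination of the images. Let $x$ be the same combination of the assignments. ∎

It remains to round without violating the size bounds. We use randomized pipage rounding [1, 11]. The cost need not be concave along its moves, but a small correction makes it so.

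**Lemma 3.1.8.** *The point $x\in X$ from step (f) can be rounded in time $N\cdot\mathrm{poly}$ to a feasible assignment $\tau$ with*

$$\mathbb EB(\tau,\tau)\le(1+2\epsilon)B(x,x)+k^2/\epsilon.$$

*The last term can be omitted if $x$ is integral on every cluster of mass less than $1/\epsilon$.*

*Proof.* Let $s_h$ be the mass of $h$ in $x$, and call $h$ *small* if $s_h<1/\epsilon$. Put $d(i,j)=\sum_hs_h[L(i,h)\ne L(j,h)]$. Keeping these quantities fixed, define

$$\Psi(z)=B(z,z)+\epsilon\sum_{v,i,j}z_{vi}z_{vj}d(i,j)+k\sum_v\sum_{h\text{ small}}z_{vh}(1-z_{vh}).$$

At integral points $\Psi$ equals the cost. For every $v$,

$$d(i,j)\le\sum_{u,h}x_{uh}\big([M(v,u)\ne L(i,h)]+[M(v,u)\ne L(j,h)]\big).$$

So the second term of $\Psi(x)$ is at most $2\epsilon B(x,x)$. The third is at most $k^2/\epsilon$, and it vanishes in the stated special case. It suffices to round without increasing $\mathbb E\Psi$.

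Start with $z=x$. Join $v$ to $h$ whenever $0<z_{vh}<1$. No element has degree one in this graph. So, unless $z$ is integral, the graph has a simple cycle or a simple path between two clusters of degree one. Write it as $i_0,v_1,i_1,\dots,v_r,i_r$, where $r\le k$. Let $w$ equal $+1$ at each $(v_a,i_a)$, equal $-1$ at each $(v_a,i_{a-1})$, and vanish elsewhere.

Move to one of the two endpoints of the segment $\{z+\theta w\}\cap[0,1]^{Nk}$, with probabilities that make the mean equal to $z$. At least one more coordinate becomes integral. Only the end clusters of a path change mass. Each of them has a single fractional coordinate, so its mass stays between the same two consecutive integers. Thus we remain in $X$.

Let $g$ be the number of nonzero coordinates of $w$ in small clusters. Every other cluster $h$ has at most two nonzero coordinates, and satisfies $\epsilon s_h\ge1$. Hence

$$B(w,w)\le\sum_{a=1}^r\ \sum_{(u,h):w_{uh}\ne0}[L(i_a,h)\ne L(i_{a-1},h)]\le2\epsilon\sum_{a=1}^rd(i_{a-1},i_a)+kg.$$

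The coefficient of $\theta^2$ in $\Psi(z+\theta w)$ is

$$B(w,w)-2\epsilon\sum_{a=1}^rd(i_{a-1},i_a)-kg\le0.$$

So $\Psi$ is concave along the move, and its expectation does not increase.

There are at most $Nk$ moves. Any $k$ fractional elements have at least $2k$ edges, so together with the clusters they contain a cycle. If fewer than $k$ remain, we search among all of them. Each move therefore takes time $\mathrm{poly}$, as the coordinates keep their initial common denominator. ∎

*Proof of Theorem 3.1.1.* Suppose step 1 succeeds. Multiply the success probability of the size guesses by the successive conditional probabilities in Lemmas 3.1.3–3.1.6. All these steps succeed in a given trial with probability at least

$$2^{-O(k\log^2k/\epsilon^2)}(\log N)^{-k}.$$

In such a trial, Lemmas 3.1.7 and 3.1.8 give expected cost at most $(1+O(\epsilon))\mathrm{OPT}$. Indeed, if $D>k^2/\epsilon^2$, the additive rounding term is at most $\epsilon D$. Otherwise Lemma 3.1.3 removes it.

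Every feasible solution costs at least $\mathrm{OPT}$. So Markov's inequality, applied to the excess, gives cost $(1+O(\epsilon))\mathrm{OPT}$ with probability at least $1/2$. With a suitable constant in $T$, some trial achieves this with probability at least $0.99$.

For step 3, the cost of a result $Y=L_{\tau,\tau}$ is

$$\operatorname{dist}(A,Y)+\sum_{(v,u)\in E}\big([M(v,u)\ne Y(v,u)]-[A(v,u)\ne Y(v,u)]\big).$$

Compute the first term exactly, from the number of elements of each class in each cluster. Estimate the sum from $O(\epsilon^{-2}\log T)$ fresh uniform samples of $E$. By Hoeffding's inequality, all the estimates are within $\epsilon D$ with probability at least $0.99$. The returned solution therefore costs $(1+O(\epsilon))\mathrm{OPT}$ with overall probability at least $0.92$. Rescaling $\epsilon$ gives the stated ratio.

The total time is $O(|M|)+TN\cdot\mathrm{poly}$. For a constant $c$, the inequality $\ln N\le(ck/\beta)N^{\beta/(ck)}$ gives $(\ln N)^{ck}\le(ck/\beta)^{ck}N^\beta$. So the time is

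$$O(|M|)+\Gamma N^{1+\beta},\qquad\Gamma=2^{O(k\log^2k/\epsilon^2)}.$$

This proves part 2. For part 1, take $\beta=1/2$ and use $\Gamma n^{3/2}\le n^2+\Gamma^4$. ∎

# Chapter 4. Conclusions

## 4.1 Conclusions and directions for further research

For fixed $k$ and $\epsilon$, the cost of symmetric monochromatic bi-clustering can be approximated within $1+\epsilon$ in randomized linear time, with any size bounds and any number of matrix values. The constants are large, and we make no claim of practicality.

Several questions remain. The lower bound of Chapter 2 concerns prescribed labels and leaves a polylogarithmic gap in the exponent. We do not know whether a deterministic algorithm can achieve the same time. Our analysis also charges every entry of the matrix, and it would be useful to know which patterns of missing entries can be tolerated.
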